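# On the Value of Other Agents' Trajectories in Heterogeneous Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated reinforcement learning (FRL), a policy that knows each agent's index and sees all trajectories can outperform every policy that uses only the local trajectory. We ask how much of this advantage remains when agents see everything but are not told who lives in which environment. Let $\delta$ be the kernel heterogeneity times the effective horizon, capped at one, and let $M$ be the number of agents. We prove that the other agents' trajectories improve the optimal normalized return by at most a constant times $\delta^3+\min\{\delta^2,\sqrt{\delta^3\Lambda/M}\}$, where $\Lambda\le\log(|\mathcal S||\mathcal A|)$ is explicit. This rate is attained whenever the state space exceeds a polynomial size. In large federations the global history is therefore a third-order resource, whereas the index is a first-order one. Without any assumption on heterogeneity, we also prove a square-root law: if the best local policy earns $v$, unlimited communication earns at most $\frac52\sqrt v$. The exponent is optimal, and the constant cannot be taken below $\sqrt2$.

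## 1 Introduction

In FRL, several agents interact with different Markov Decision Processes (MDPs) and maximize their average return (Jin et al., 2022). Labbi et al. (2025, Theorem 3.1) showed that the optimum then depends on the policy class. Deterministic, stationary, local history-dependent, and agent-aware policies form a hierarchy in which every step can be strict.

The last step grants two resources at once. An agent-aware policy receives the agent's *index*, and it receives the *global history*, that is, the trajectories of all agents. The index alone lets every agent act optimally in its own MDP. The hierarchy thus leaves a question open:

> *What is the global history worth without the index?*

The agents evolve independently, so one might expect it to be worthless. However, an agent that sees which environments the others occupy learns about its own by elimination. A server can amplify this effect by choosing which agents experiment, and in what order.

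The answer also limits what federated algorithms can do. Any online algorithm that is not given the assignment of agents to environments is a policy of this kind, however much it communicates or personalizes.

**Table 1:** Comparisons between local rules and rules that see all agents.

| Work | Controlled dynamics | Scope | Conclusion |
|---|---|---|---|
| Hannan and Huang (1972) | ✗ | fixed finite family | gap $O(M^{-1/2})$ |
| Carey et al. (2023, Lemma 5) | ✗ | one example | $3/4$ versus $7/8$ |
| Han and Niles-Weed (2024) | ✗ | bounded $\chi^2$-diameter | gap $O(M^{-1/2})$ |
| Liang and Han (2025) | ✗ | Gaussian, Poisson | refined gaps for squared loss |
| Labbi et al. (2025) | ✓ | index available | strict inequality |
| Theorem 4.2 | ✓ | total variation bound | sharp worst-case gap |
| Theorem 4.3 | ✓ | all instances | square-root law, sharp exponent |

Our contributions are the following.

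- We determine the worst-case value of the global history up to universal constants, jointly in the heterogeneity, the horizon, and the numbers of agents, actions and states. The lower bound requires at least $(4M/(1-\gamma))^2$ states.
- We prove a square-root law that holds for every instance, and show that no constant-factor comparison is possible.
- We obtain both upper bounds from decoupling inequalities that remain valid when a server chooses all actions adaptively.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. The proofs are in the appendices.

## 2 Related Work

**Federated Reinforcement Learning.** Heterogeneous kernels have been studied by Jin et al. (2022), Wang et al. (2024) and Labbi et al. (2025), mainly through the convergence of algorithms that learn one shared policy. The best local history-dependent policy solves a latent, or multi-model, MDP (Kwon et al., 2021; Steimle et al., 2021). The simulation lemma (Kearns and Singh, 2002) bounds the gap between any two classes in the hierarchy by $O(\delta)$. It does not distinguish the index from the global history.

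**Compound Decisions.** Without dynamics, our question becomes the comparison of simple and permutation-invariant rules in the compound decision problem of Robbins (1951). See Hannan and Robbins (1955), Hannan and Huang (1972), and Greenshtein and Ritov (2009). For bounded losses, Han and Niles-Weed (2024, Corollary 1.7) bound the gap per coordinate by $O(M^{-1/2})$. Their result requires a finite $\chi^2$-diameter, and its constant is exponential in the $\chi^2$-capacity. Liang and Han (2025) give sharper results for Gaussian and Poisson models. Carey et al. (2023) study the same distinction for re-identification.

In these works the observations are not controlled. In addition, the usual FRL assumption allows an infinite $\chi^2$-diameter and a capacity that grows with $M$. Under that assumption, we show that the worst-case gap does not vanish as $M\to\infty$.

**Proof Techniques.** Our swapping argument uses exchangeable pairs (Stein, 1986). The square-root law combines three known ideas:

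- comparing sampling with and without replacement (Stam, 1978);
- direct product bounds for interleaved decision procedures (Nisan et al., 1999; Drucker, 2012);
- passing from bounds on products to bounds on sums (Panconesi and Srinivasan, 1997).

The first game in Appendix C is a diluted version of the example of Carey et al. (2023, Lemma 5).

## 3 Federated Reinforcement Learning with Anonymous Agents

**Problem setting.** An instance consists of $M\ge2$ environments $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r,\rho)$, $c\in[M]$. The sets $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, and rewards lie in $[0,1]$. We measure heterogeneity as in Labbi et al. (2025).

**A-1.** *For some $\varepsilon\in(0,2]$, we have $\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1\le\varepsilon$ for all $c,c',s,a$.*

Agent $i\in[M]$ has local history $\mathcal H_i^t=(S_i^0,A_i^0,\dots,S_i^t)$, and $\mathcal H^t=(\mathcal H_i^t)_{i\in[M]}$ is the global history. A policy $\pi\in\Pi$ draws $A_i^t\sim\pi^t(\cdot|\mathcal H^t,i)$.

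For any map $\tau:[M]\to[M]$, let $\mathbb P_\tau$ be the law of the process in which agent $i$ moves according to $\mathsf P_{\tau_i}$. Initial states are independent with law $\rho$. At each step, the agents' draws are independent given the past. Define

$$R_i=(1-\gamma)\sum_{t\ge0}\gamma^t\mathsf r(S_i^t,A_i^t),\qquad v(\pi,\tau)=\frac1M\sum_{i=1}^M\mathbb E_\tau R_i .$$

The usual FRL objective is $J(\pi)=v(\pi,\mathrm{id})/(1-\gamma)$.

**Policy classes.** A policy is *local*, $\pi\in\Pi_\ell$, if all agents apply one common rule to their own histories, as in Appendix B of Labbi et al. (2025). It is *anonymous*, $\pi\in\Pi_{\rm an}$, if this common rule may also use the multiset of all local histories.

Let $\sigma$ be a uniform random permutation of $[M]$, and set

$$v_\ell=\sup_{\pi\in\Pi_\ell}v(\pi,\mathrm{id}),\qquad v_{\rm an}=\sup_{\pi\in\Pi_{\rm an}}v(\pi,\mathrm{id}),$$

$$v_{\rm sh}=\sup_{\pi\in\Pi}\mathbb E\,v(\pi,\sigma),\qquad v_\star=\sup_{\pi\in\Pi}v(\pi,\mathrm{id}).$$

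In the *shuffled* value $v_{\rm sh}$, indices may be used for coordination, but they carry no information about the environments. An anonymous policy has the same value under every permutation, and $v_\star$ is the average of the individual optimal values. Hence

$$v_\ell\le v_{\rm an}\le v_{\rm sh}\le v_\star .$$

We prove upper bounds for $v_{\rm sh}$ and lower bounds for $v_{\rm an}$, so our results cover both notions of anonymity. A plain $\mathbb E$ averages over both $\sigma$ and $\mathbb P_\sigma$.

## 4 The Value of the Global History

### 4.1 General decoupling framework

For a local history $h=(s^0,a^0,\dots,s^t)$, define its likelihood and the local posterior by

$$L_c(h)=\prod_{u<t}\mathsf P_c(s^{u+1}|s^u,a^u),\qquad w_c(h)=\frac{L_c(h)}{\sum_{c'}L_{c'}(h)} .$$

We take $w(h)$ uniform when the denominator vanishes. Fix a policy $\pi\in\Pi$ and an agent $i$. For a family $b=(b_c(h,a))$ of real numbers, let

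$$D_t(b)=\mathbb E\Big[b_{\sigma_i}(\mathcal H_i^t,A_i^t)-\sum_cw_c(\mathcal H_i^t)\,b_c(\mathcal H_i^t,A_i^t)\Big].$$

This quantity vanishes for local policies. In general, it measures how well the server can align the agent's actions with its environment, beyond what the agent's own transitions reveal.

**Lemma 4.1 (Decoupling Lemma).** *Assume **A-1** and $|b_c(h,a)|\le\beta$. Let $K=|\mathcal A|^{t+1}$. Then*

$$D_t(b)\le\beta\min\Big\{2t\varepsilon,\ \ 3(t\varepsilon)^2+3\sqrt{t\varepsilon\log K/M}\Big\}.$$

*If $b$ depends on $h$ only through its last state, the same holds with $K=|\mathcal S||\mathcal A|$.*

The proof is in Appendix B.

### 4.2 Analysis under bounded heterogeneity

Let $H=1/(1-\gamma)$ be the effective horizon, and define

$$\delta=\min\{1,\varepsilon H\},\qquad \Lambda=\min\{H\log|\mathcal A|,\ \log(|\mathcal S||\mathcal A|)\},$$

$$\Phi=\delta^3+\min\Big\{\delta^2,\sqrt{\delta^3\Lambda/M}\Big\}.$$

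**Theorem 4.2 (Sharp value of the global history).**

1. *Every instance satisfying **A-1** has $v_{\rm sh}-v_\ell\le8\Phi$.*
2. *For all $M\ge2$, $|\mathcal A|\ge2$, $\gamma\in[1/2,1)$, $\varepsilon\in(0,2]$ and $|\mathcal S|\ge(4MH)^2$, some instance with these parameters satisfies **A-1** and has $v_{\rm an}-v_\ell\ge10^{-6}\,\Phi$.*

The worst-case gap therefore has three regimes.

| Number of agents | Order of the gap |
|---|---|
| $M\le\Lambda/\delta$ | $\delta^2$ |
| $\Lambda/\delta\le M\le\Lambda/\delta^3$ | $\sqrt{\delta^3\Lambda/M}$ |
| $M\ge\Lambda/\delta^3$ | $\delta^3$ |

By contrast, the worst-case order of $v_\star-v_\ell$ is $\delta$ for every $M$ (Remark C.2).

The instance behind the cubic term explains its exponent. Elimination pays off when three events occur, each with probability of order $\delta$. The agent narrows its environment down to two candidates. Another agent is seen to occupy one of them. The two candidates then differ in a transition that affects the reward.

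The hard instances have the form $\mathsf P_c=(1-\eta)\mathsf P^{\sf com}+\eta\mathsf P_c^{\sf ind}$ used in the experiments of Labbi et al. (2025). They can also be given an initial distribution with full support.

### 4.3 Analysis under arbitrary heterogeneity

Theorem 4.2 is uninformative when $\varepsilon H\ge1$, and in that range the index can multiply the optimal value by $M$. For example, let each agent guess its environment at time $0$, and let a correct guess lead to an absorbing state with reward $1$. Then $v_\star=\gamma$ and $v_\ell=\gamma/M$.

The global history obeys a bound that is independent of $M$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws, in nats.

**Theorem 4.3 (Square-root law).**

1. *Every instance satisfies*
$$v_{\rm sh}\le\frac4{\log5}\sqrt{v_\ell}\le\frac52\sqrt{v_\ell}\qquad\text{and}\qquad\mathrm{kl}(v_{\rm sh},v_\ell)\le1 .$$
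2. *For all $\alpha\in(0,1]$ and $\eta>0$, some instance has $v_{\rm an}\ge\alpha-\eta$ and $v_\ell\le\alpha^2/2+\eta$.*

The proof is in Appendix D. In particular, $v_{\rm sh}\to1$ forces $\liminf v_\ell\ge1/e$, and it is compatible with $v_\ell\to1/2$. The ratio $v_{\rm an}/v_\ell$ is unbounded, even for a fixed discount factor (Remark D.2).

**Corollary 4.4 (Online federated algorithms).** *Assume **A-1**. Consider any randomized algorithm that controls one trajectory per agent. It may know the kernels and communicate without limit, but it is not given the assignment of agents to kernels. For some assignment, its expected average normalized return is at most*

$$\min\Big\{v_\ell+8\Phi,\ \tfrac52\sqrt{v_\ell}\Big\}.$$

*Proof.* Given its random seed, the algorithm is a policy in $\Pi$. Its return averaged over assignments is thus at most $v_{\rm sh}$. □

This is consistent with linear speed-up results, where communication serves to learn unknown kernels. The corollary bounds what communication can add once the collection of kernels is known.

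## 5 Conclusion

The two resources of an agent-aware policy have very different values. The index is worth first order in the heterogeneity, and it can raise a vanishing return to a constant one. The global history is worth third order in large federations, and it raises a return $v$ to at most $\frac52\sqrt v$.

Two questions remain open. Our lower bound does not cover state spaces smaller than $(4MH)^2$. The best constant in the square-root law is only located in $[\sqrt2,\,4/\log5]$.

## References

Carey, CJ, Dick, T., Epasto, A., et al. (2023). Measuring re-identification risk. arXiv:2304.07210.

Drucker, A. (2012). Improved direct product theorems for randomized query complexity. *Computational Complexity*, 21.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

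Hannan, J. and Huang, J. S. (1972). Equivariant procedures in the compound decision problem with finite state component problem. *Annals of Mathematical Statistics*, 43.

Hannan, J. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26.

Jin, H., Peng, Y., Yang, W., Wang, S., and Zhang, Z. (2022). Federated reinforcement learning with environment heterogeneity. *AISTATS*.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2021). RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*.

Labbi, S., Mangold, P., Tiapkin, D., and Moulines, E. (2025). On global convergence rates for federated policy gradient under heterogeneous environment. arXiv:2505.23459. Numbering refers to the 2025 preprint.

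Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Martin, J. J. (1967). *Bayesian Decision Problems and Markov Chains*. Wiley.

Nisan, N., Rudich, S., and Saks, M. (1999). Products and help bits in decision trees. *SIAM Journal on Computing*, 28.

Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium on Mathematical Statistics and Probability*.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica*, 32.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. (2021). Multi-model Markov decision processes. *IISE Transactions*, 53.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

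Wang, H., He, S., Zhang, Z., Miao, F., and Anderson, J. (2024). Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments. *ICML*.

## A Preliminaries

Fix $\pi\in\Pi$. Let $z$ be a value of $(\mathcal H^t,(A_i^t)_i)$, with local histories $h_1,\dots,h_M$. Then

$$\mathbb P_\tau(z)=G(z)\prod_{i=1}^ML_{\tau_i}(h_i),\tag{1}$$

where $G$ collects the initial probabilities and the action probabilities. The factor $G$ does not depend on $\tau$.

For a local history $h$ ending in $s$, let $W(h)\in[0,1]$ be the optimal normalized return of a single agent that starts at $s$ in an unknown environment drawn from $w(h)$. Bayesian dynamic programming (Martin, 1967) gives $v_\ell=\sum_s\rho(s)W(s)$. It also gives, whenever $\sum_cL_c(h)>0$ and for every $a$,

$$(1-\gamma)\mathsf r(s,a)+\gamma\sum_cw_c(h)\sum_{s'}\mathsf P_c(s'|s,a)W(h,a,s')\le W(h).\tag{2}$$

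**Lemma A.1 (Replacing kernels).** *Assume **A-1**. Fix two distinct agents and the kernels of all other agents. Let $Q_{c,d}$ be the law of $(\mathcal H^t,(A_i^t)_i)$ when the two agents use $\mathsf P_c$ and $\mathsf P_d$. Then*

$$\|Q_{c,d}-Q_{c,d'}\|_1\le t\varepsilon,\qquad\|Q_{c,d}-Q_{c,d'}-Q_{c',d}+Q_{c',d'}\|_1\le(t\varepsilon)^2 .$$

*Proof.* In (1), the first difference replaces one likelihood by $L_d-L_{d'}$. The second also replaces another likelihood by $L_c-L_{c'}$. Telescope each difference of likelihoods into $t$ products, each containing a single difference of kernels. This gives $t$ terms in the first case and $t^2$ terms in the second.

Take absolute values in one term and sum out its variables in reverse chronological order. Each probability kernel contributes $1$, and each difference of kernels contributes at most $\varepsilon$. □

The same argument applies to a single agent. It shows that the normalized returns of a local policy in two environments, from a common start, differ by at most

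$$(1-\gamma)\sum_t\gamma^tt\varepsilon\le\varepsilon H.\tag{3}$$

## B Upper bound under bounded heterogeneity

Throughout this section, $\circ\in[M]$ is a fixed reference environment.

### B.1 Proof of Lemma 4.1

Relabel the agents so that the one under consideration is agent $1$. All functions $b_c$ below are evaluated at $(\mathcal H_1^t,A_1^t)$.

For a permutation $\sigma$ and $i\ge2$, write $E^{\sigma,i}_{c,d}$ for the expectation when agent $1$ uses $\mathsf P_c$, agent $i$ uses $\mathsf P_d$, and every other agent $j$ uses $\mathsf P_{\sigma_j}$. Write $\operatorname{av}_\sigma$ for the average over permutations.

**Step 1: an exchange identity.** Let $\tilde b_c=b_c-\sum_{c'}w_{c'}b_{c'}$. Then $|\tilde b_c|\le2\beta$ and $\sum_cL_c(h)\tilde b_c(h,a)=0$. Let the kernel of agent $1$ range over all $c\in[M]$, keeping the other kernels fixed. By (1), for every $\sigma$,

$$\mathbb E_\sigma\tilde b_{\sigma_1}+\sum_{i\ge2}E^{\sigma,i}_{\sigma_i,\sigma_i}\tilde b_{\sigma_i}=0 .$$

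Average over $\sigma$, and exchange $\sigma_1$ with $\sigma_i$ in the $i$-th term. This gives

$$D_t(b)=-\sum_{i\ge2}\operatorname{av}_\sigma E^{\sigma,i}_{\sigma_1,\sigma_1}\tilde b_{\sigma_1}.$$

Adding $(M-1)D_t(b)$ to both sides and dividing by $M$ yields

$$D_t(b)=\frac1M\sum_{i\ge2}\operatorname{av}_\sigma\big(E^{\sigma,i}_{\sigma_1,\sigma_i}-E^{\sigma,i}_{\sigma_1,\sigma_1}\big)\tilde b_{\sigma_1}.\tag{4}$$

By Lemma A.1, $D_t(b)\le2\beta t\varepsilon$. If $\log K>Mt\varepsilon$, this also implies the second bound. From now on, assume $\log K\le Mt\varepsilon$.

**Step 2: removing the agent's own information.** In (4), replace the kernel of agent $1$ by $\mathsf P_\circ$. By the second bound of Lemma A.1, the error is at most $2\beta(t\varepsilon)^2$. Then exchange $\sigma_1$ and $\sigma_i$ again in the subtracted term. We obtain

$$D_t(b)\le2\beta(t\varepsilon)^2+\frac1M\sum_{i\ge2}\mathbb E^\circ g_i,\qquad g_i=b_{\sigma_1}-b_{\sigma_i}.\tag{5}$$

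Under $\mathbb E^\circ$, the permutation $\sigma$ is uniform, agent $1$ uses $\mathsf P_\circ$, and each agent $j\ge2$ uses $\mathsf P_{\sigma_j}$. Note that $|g_i|\le2\beta$.

**Step 3: cancelling the first-order term.** For $i\ge2$, define

$$\xi_i^u=\Big(1-\frac{\mathsf P_{\sigma_1}(S_i^{u+1}|S_i^u,A_i^u)}{\mathsf P_{\sigma_i}(S_i^{u+1}|S_i^u,A_i^u)}\Big)_+\in[0,1],\qquad\omega_i^u=\prod_{k<u}(1-\xi_i^k).$$

Given $\sigma$, the global history at time $u$ and all actions at time $u$, the mean of $\xi_i^u$ is

$$d_i^u=\tfrac12\big\|\mathsf P_{\sigma_1}(\cdot|S_i^u,A_i^u)-\mathsf P_{\sigma_i}(\cdot|S_i^u,A_i^u)\big\|_1\le\varepsilon/2 .$$

The joint mass of $(\sigma,z)$ is $G(z)L_\circ(h_1)\prod_{j\ge2}L_{\sigma_j}(h_j)/M!$. Multiplying it by $\omega_i^t$ replaces $L_{\sigma_i}(h_i)$ by the product of $\min\{\mathsf P_{\sigma_1},\mathsf P_{\sigma_i}\}$ along $h_i$.

For fixed $z$, the resulting mass is invariant under exchanging $\sigma_1$ and $\sigma_i$. So is $d_i^u$, whereas $g_i$ changes sign. Therefore

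$$\mathbb E^\circ[g_i\omega_i^t]=0,\qquad\mathbb E^\circ[g_i\omega_i^td_i^u]=0\quad\text{for }u<t.\tag{6}$$

Since $1-\omega_i^t=\sum_{u<t}\omega_i^u\xi_i^u$, we can write

$$1=\omega_i^t\Big(1+\sum_{u<t}d_i^u\Big)+\sum_{u<t}(\omega_i^u-\omega_i^t)d_i^u+m_i,\qquad m_i=\sum_{u<t}\omega_i^u(\xi_i^u-d_i^u).$$

Multiply this identity by $g_i$ and take expectations. The first term vanishes by (6). For the second, $\omega_i^u-\omega_i^t$ is nonnegative and has mean at most $t\varepsilon/2$. Hence

$$\mathbb E^\circ g_i\le\tfrac12\beta(t\varepsilon)^2+\mathbb E^\circ[g_im_i].\tag{7}$$

**Step 4: bounding the fluctuation.** Generate the transitions of agent $1$ as $S_1^{u+1}=F(S_1^u,A_1^u,U^u)$, using independent uniform variables $U^u$ drawn in advance. Condition on $\sigma$, $S_1^0$ and all the $U^u$.

The vector $(g_i)_{i\ge2}$ is now a function of $(A_1^0,\dots,A_1^t)$. In the second case of the lemma, it is a function of $(S_1^t,A_1^t)$. In both cases it belongs to a fixed set of at most $K$ vectors with entries in $[-2\beta,2\beta]$.

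Fix a vector $y$ in this set and $\lambda\in(0,1]$. Given the past and the actions at time $u$, the variables $y_i\omega_i^u(\xi_i^u-d_i^u)/(2\beta)$, $i\ge2$, are independent. They are centered, bounded by $1$ in absolute value, and have variance at most $\varepsilon/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and iterating over $u$, we get

$$\mathbb E^\circ\Big[\exp\Big(\frac\lambda{2\beta}\sum_{i\ge2}y_im_i\Big)\,\Big|\,\sigma,S_1^0,U\Big]\le\exp(\lambda^2Mt\varepsilon/2).$$

Sum over the at most $K$ vectors, apply Jensen's inequality, and choose $\lambda=\sqrt{\log K/(Mt\varepsilon)}$. This gives

$$\mathbb E^\circ\sum_{i\ge2}g_im_i\le2\beta\Big(\frac{\log K}\lambda+\frac{\lambda Mt\varepsilon}2\Big)=3\beta\sqrt{Mt\varepsilon\log K}.$$

Together with (5) and (7), this proves the lemma. □

### B.2 Proof of Theorem 4.2, part 1

If $\varepsilon H\ge1$, then $\Phi\ge1$ and there is nothing to prove. Assume $\delta=\varepsilon H<1$, and let

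$$b_c(h,a)=\sum_{s'}(\mathsf P_c-\mathsf P_\circ)(s'|s,a)\,W(h,a,s'),$$

where $s$ is the last state of $h$. Then $|b_c|\le\varepsilon$. Fix $\pi\in\Pi$ and an agent $i$. By (2),

$$\mathbb E\big[(1-\gamma)\mathsf r(S_i^t,A_i^t)+\gamma W(\mathcal H_i^{t+1})-W(\mathcal H_i^t)\big]\le\gamma D_t(b).$$

Multiplying by $\gamma^t$ and summing gives

$$\Delta:=\mathbb ER_i-v_\ell\le\sum_{t\ge0}\gamma^{t+1}D_t(b).$$

We use the elementary bounds

$$\sum_t(t+1)\gamma^{t+1}\le H^2,\qquad\sum_tt^2\gamma^{t+1}\le2H^3,\qquad\sum_t\sqrt t\,\gamma^{t+1}\le H^{3/2}.$$

The two estimates of Lemma 4.1, with $K=|\mathcal A|^{t+1}$, give

$$\Delta\le2\delta^2\qquad\text{and}\qquad\Delta\le6\delta^3+3\sqrt{\delta^3H\log|\mathcal A|/M}.\tag{8}$$

Next, let $V_\circ(s)$ be the optimal normalized value in environment $\circ$. By (3), $|W(h)-V_\circ(s)|\le\delta$ whenever $h$ ends in $s$. Split $b=b'+b''$, where

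$$b'_c(h,a)=\sum_{s'}(\mathsf P_c-\mathsf P_\circ)(s'|s,a)V_\circ(s').$$

Then $|b'_c|\le\varepsilon$ and $|b''_c|\le\varepsilon\delta$. The functional $D_t$ is linear. Apply the second estimate of Lemma 4.1 to $b'$, with $K=|\mathcal S||\mathcal A|$, and the first estimate to $b''$. We obtain

$$\Delta\le6\delta^3+3\sqrt{\delta^3\log(|\mathcal S||\mathcal A|)/M}+2\delta^3.\tag{9}$$

The smallest of the three bounds in (8) and (9) is at most $8\Phi$. Average over $i$ and take the supremum over $\pi$. □

## C Lower bound under bounded heterogeneity

Set $q=\delta/16$, $T=\lfloor H/2\rfloor$ and $k=\lfloor\log_2|\mathcal A|\rfloor$. Also set

$$n_1=\min\{Tk,\lfloor\tfrac12\log_2|\mathcal S|\rfloor\},\qquad n=n_1+k.$$

Since $H\ge2$, we have $T\ge H/4$ and $\gamma^T\ge1-T/H\ge1/2$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we also have $n\ge\Lambda/8$.

### C.1 From one-shot games to FRL instances

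A *game* consists of laws $\nu_c$ on a set $X$ with $|X|<2M$, and payoffs $f_c(x,d)\in\{0,1\}$. The agent in environment $c$ receives a signal $x\sim\nu_c$ with probability $q$, and the blank signal $\bot$ otherwise. Signals are independent across agents. The agent then chooses $d\in\{0,1\}^n$ and earns $f_c(x,d)$.

Let $f_\ell$ be the best expected average payoff of a common rule that sees only the agent's own signal. Let $f_{\rm an}$ be the best such payoff when the rule also sees the multiset of all signals.

**Lemma C.1.** *For every game, there is an instance with the parameters of Theorem 4.2, part 2, that satisfies **A-1** and*

$$v_{\rm an}-v_\ell\ge\frac q8\,(f_{\rm an}-f_\ell).$$

*Proof.* Define $\eta$ by $(1-\eta)^T=1-q$. Since $(1-\varepsilon/2)^T\le e^{-\delta/8}\le1-q$, we have $\eta\le\varepsilon/2$. Map the actions onto $\{0,1\}^k$.

The states are the triples $(t,x,y)$, with $0\le t\le2T$, $x\in X\cup\{\bot\}$ and $y\in\{0,1\}^{n_1}$, together with two absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. Agents start at $(0,\bot,0)$ and move as follows.

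- If $t<T$, the counter $t$ increases by one. If also $x=\bot$, then with probability $\eta$ it is replaced by a draw from $\nu_c$.
- If $T\le t<2T$, the counter increases by one. The action writes the next $k$ bits of $y$, and excess bits are discarded.
- If $t=2T$, the state is unchanged with probability $1-\eta$. Otherwise, let $d$ be $y$ followed by the bits of the current action. The agent moves to *win* if $f_c(x,d)=1$, and to *lose* if not.

The number of states is at most $(2T+1)\cdot2M\cdot2^{n_1}+2\le4MH\sqrt{|\mathcal S|}\le|\mathcal S|$. We pad with unreachable absorbing states. The kernels have the form $(1-\eta)\mathsf P^{\sf com}+\eta\mathsf P_c^{\sf ind}$, so **A-1** holds.

At time $T$, the signal has the law prescribed by the game. An agent's absorption time $\theta$ is independent of its environment and of all signals. Moreover,

$$\kappa:=\mathbb E\gamma^\theta\ge\gamma^{3T}q\ge q/8.$$

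Between time $T$ and absorption, the likelihood of a local history depends on $c$ only through the signal. Hence $v_\ell\le\kappa f_\ell$. An anonymous policy can compute its decision from the signals at time $T$ and then execute it. Hence $v_{\rm an}\ge\kappa f_{\rm an}$. □

### C.2 Proof of Theorem 4.2, part 2

**The cubic term.** Form $\lfloor M/2\rfloor$ pairs of environments. For a paired environment $c$, let $\nu_c$ output either the name of $c$ or the name of its pair, with equal probabilities. The payoff is $1$ exactly when the signal is the name of the pair and the first bit of $d$ identifies $c$ within the pair. An unpaired environment outputs its own name and has payoff $0$.

A local rule earns $q/4$ per paired agent on average. An anonymous rule can answer correctly whenever the partner's name appears among the signals, which has probability $q/2$, and guess otherwise. It earns $\frac q2(\frac12+\frac q4)$ per paired agent.

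At least two thirds of the agents are paired, so $f_{\rm an}-f_\ell\ge q^2/12$. Lemma C.1 gives an instance with

$$v_{\rm an}-v_\ell\ge q^3/96=\delta^3/393216.\tag{10}$$

**The term depending on $M$.** Let $N=\min\{n,\lfloor M/2\rfloor\}$ and $m=\lfloor M/(2N)\rfloor\ge M/(4N)$. Form $N$ disjoint blocks, each made of two halves of $m$ environments. Every $\nu_c$ outputs the name of $c$. For $c$ in half $e\in\{0,1\}$ of block $j$, set

$$f_c(x,d)=\mathbf 1\{x=\bot,\ d_j=e\}.$$

The remaining environments have payoff $0$.

Every decision is correct for exactly $Nm$ environments, so $f_\ell=(1-q)Nm/M$. An anonymous rule sees which names are absent, and in each block it can select the half with more absent names. The two counts $Y_0,Y_1$ are independent with law $\mathrm{Bin}(m,1-q)$. With $Z=Y_0-Y_1$, we get

$$f_{\rm an}-f_\ell\ge\frac N{2M}\,\mathbb E|Z|.$$

The variable $Z$ is a sum of $m$ independent symmetric variables with values in $\{-1,0,1\}$. Thus $\mu:=\mathbb EZ^2=2mq(1-q)\ge mq$ and $\mathbb EZ^4\le\mu+3\mu^2$. By Hölder's inequality,

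$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}\ge\frac12\min\{mq,\sqrt{mq}\}.$$

It follows that $f_{\rm an}-f_\ell\ge\frac1{16}\min\{q,\sqrt{Nq/M}\}$. If $N<n$, then $N\ge M/3$ and this minimum equals $q$. We may therefore replace $N$ by $n$ in the bound. Lemma C.1 and $n\ge\Lambda/8$ give an instance with

$$v_{\rm an}-v_\ell\ge2^{-15}\min\Big\{\delta^2,\sqrt{\delta^3\Lambda/M}\Big\}.\tag{11}$$

The larger of the bounds (10) and (11) is at least $\Phi/786432>10^{-6}\Phi$. □

Mixing $\rho$ with the uniform law, with weight $\zeta$, changes the value of any policy by at most $M\zeta$. The lower bound therefore also holds with an initial distribution of full support.

**Remark C.2.** By (3), a policy that is optimal in one environment loses at most $2\varepsilon H$ in any other. Hence $v_\star-v_\ell\le2\delta$. Conversely, apply the construction of Lemma C.1 with identical laws $\nu_c$ and payoff $\mathbf 1\{d_1=c\bmod2\}$. Then $v_\star=\kappa$ and $v_\ell\le2\kappa/3$, so $v_\star-v_\ell\ge\delta/384$.

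## D Analysis under arbitrary heterogeneity

**Lemma D.1 (Product inequality).** *For every $\pi\in\Pi$ and every set $B$ of $k$ agents,*

$$\mathbb E\prod_{i\in B}R_i\le\frac{M^k}{k!}\,v_\ell^k .$$

*Proof.* Condition on $(\sigma_j)_{j\notin B}$. Then $(\sigma_i)_{i\in B}$ is uniform on $k!$ points of $[M]^B$. Let $\widetilde{\mathbb E}$ denote the expectation when these $k$ environments are instead independent and uniform on $[M]$, the others staying fixed. Since returns are nonnegative,

$$\mathbb E\Big[\prod_{i\in B}R_i\,\Big|\,(\sigma_j)_{j\notin B}\Big]\le\frac{M^k}{k!}\,\widetilde{\mathbb E}\prod_{i\in B}R_i .$$

Under the new law, condition on $\mathcal H^t$ and on all actions at time $t$. By (1), the environments of the agents in $B$ are independent, with laws $w(\mathcal H_i^t)$. Their next states are therefore independent too. Define

$$Y_i^t=(1-\gamma)\sum_{u<t}\gamma^u\mathsf r(S_i^u,A_i^u)+\gamma^tW(\mathcal H_i^t)\in[0,1].$$

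The variables $Y_i^{t+1}$, $i\in B$, are conditionally independent. By (2), each has conditional mean at most $Y_i^t$. Hence $\prod_{i\in B}Y_i^t$ is a bounded supermartingale. Its initial mean is $v_\ell^k$, and it converges to $\prod_{i\in B}R_i$. □

### D.1 Proof of Theorem 4.3, part 1

Fix $\pi\in\Pi$ and $x>0$. By concavity, $\log(1+xR)\ge R\log(1+x)$ for $R\in[0,1]$. Jensen's inequality and Lemma D.1 give

$$\log(1+x)\sum_i\mathbb ER_i\le\log\mathbb E\prod_i(1+xR_i)\le\log\sum_{k=0}^M\binom Mk\frac{(Mxv_\ell)^k}{k!}.$$

Taking the supremum over $\pi$ turns the left side into $Mv_{\rm sh}\log(1+x)$.

Let $y=M\sqrt{xv_\ell}$. Since $\binom Mk\le M^k/k!$, the last sum is at most $\sum_k(y^k/k!)^2\le e^{2y}$. Therefore $v_{\rm sh}\log(1+x)\le2\sqrt{xv_\ell}$. The choice $x=4$ proves the first inequality.

Since $M^k/k!\le e^M$, the same sum is also at most $e^M(1+xv_\ell)^M$. Therefore

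$$v_{\rm sh}\log(1+x)-\log(1+xv_\ell)\le1 .$$

As $v_{\rm sh}\ge v_\ell$, the supremum of the left side over $x>0$ is $\mathrm{kl}(v_{\rm sh},v_\ell)$. □

### D.2 Proof of Theorem 4.3, part 2

Fix integers $1\le k\le n$. In the following instance, agents bet on their environment in a random order, and each bet reveals that environment.

Actions are subsets $C\subseteq[M]$. There are waiting states $(j,t)$ with reward $0$, where $j\in[n]$ is a rank and $0\le t\le n-j$. There are also absorbing states $[c,e]$ with reward $e$, where $c\in[M]$ and $e\in\{0,1\}$. The initial state is $(j,0)$, with $j$ uniform on $[n]$.

For $t<n-j$, the state $(j,t)$ moves to $(j,t+1)$. From $(j,n-j)$, action $C$ leads in environment $c$ to $[c,e]$, where

$$e=\mathbf 1\{j\le k,\ \ c\in C,\ \ |C|\le(j+1)M/n\}.$$

A local policy learns nothing about its environment before its bet. Thus

$$v_\ell\le\frac1n\sum_{j\le k}\frac{j+1}n=\frac{k(k+3)}{2n^2}.$$

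Now consider the anonymous policy that plays the set of environments not yet displayed by any absorbed agent. When an agent of rank $j$ bets, exactly the agents of rank greater than $j$ have been absorbed. The set it plays therefore contains its own environment.

The size of this set is the number of agents of rank at most $j$. By Hoeffding's inequality, that number exceeds $(j+1)M/n$ with probability at most $e^{-2M/n^2}$. All agents are absorbed by time $n$, so a union bound over $j$ gives

$$v_{\rm an}\ge\gamma^n\Big(\frac kn-ne^{-2M/n^2}\Big).$$

Take $k=\lceil\alpha n\rceil$ with $n$ large, then $M$ large and $\gamma$ close to $1$. □

**Remark D.2.** The exponent $1/2$ is optimal for every fixed $\gamma\in(0,1)$. In the construction above, take $k=1$. Let all ranks $j\ge2$ bet at time $0$, and let rank $1$ bet at time $1$. The same argument gives $v_\ell\le2/n^2$ and $v_{\rm an}\ge\gamma^2(1/n-e^{-2M/n^2})$.
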